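# Hidden Until the End: The Final Population of Virtual Double Oracle Is EXPSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Double Oracle (VDO) solves a zero-sum game as though the $k$ strategies it will eventually discover had been present, but hidden, from the first round. Its guarantees, like those of Online Double Oracle (ODO), are stated in terms of $k$. We ask whether this final population can be determined in advance from the payoff matrix.

We show that doing so is **EXPSPACE-hard**, for both algorithms and every fixed rational learning rate, already in games of a fixed size. There is a constant $n_0$ such that, for every $n\ge n_0+2$, distinguishing $k=n_0$ from $k\ge n-1$ in $n\times n$ games is EXPSPACE-hard. Unconditionally, no polynomial-space algorithm approximates $k$ within any function of $k$. With $L$-bit payoffs, the oracle can return nothing new for $2^{2^{\Omega(L)}}$ rounds and then reveal almost the whole game.

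The proof makes multiplicative weights in a zero-sum game run a reversible counter machine, using its own divergence from equilibrium as a growing supply of memory. For fictitious play the simulation is exact, and the final population is **uncomputable**.

## CCS CONCEPTS

• **Theory of computation** → **Algorithmic game theory**; *Problems, reductions and completeness.*

## KEYWORDS

Double oracle, multiplicative weights, fictitious play, zero-sum games, EXPSPACE, undecidability

## 1 INTRODUCTION

Population methods compute Nash equilibria of large zero-sum games by working with a few strategies and adding best responses as needed. Their cost depends on how many strategies they end up adding.

**Double Oracle (DO)** [14] solves each restricted game exactly. On an $n\times n$ matrix it stops within $2n$ iterations, so its final population can be found in polynomial time by running it. **Online Double Oracle (ODO)** [8] replaces the exact solver with **Multiplicative Weights Update (MWU)** and restarts MWU after each discovery. **Virtual Double Oracle (VDO)**, due to Wang, Aristi Reina and Papadaki [19], removes the restart. Its *hidden-strategy view* treats every strategy that will ever be discovered as collecting weight from the first round, and its analysis sets the learning rate from the number $k$ of such strategies.

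This view takes the final population as given. Unlike DO, however, the online algorithms have no test that announces the last discovery. Average play may be very close to equilibrium while the oracle still has new strategies to return. We therefore ask: *given the whole payoff matrix, can one tell which hidden strategies will ever be revealed, or roughly how many?*

Our contributions are as follows.

- *Hardness of the final population.* For VDO and ODO, distinguishing a constant-size final population from almost the whole game is EXPSPACE-hard (Corollary 10). The matrix is explicit and of fixed size, and the oracle is exact.
- *Doubly exponential silences.* The time between consecutive discoveries can be doubly exponential in the bit length of the payoffs (Corollary 11).
- *Plain MWU.* Predicting MWU from the uniform distribution in a zero-sum game of fixed size is EXPSPACE-hard (Corollary 12).
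- *Fictitious play.* It is undecidable whether fictitious play ever uses a given strategy in a zero-sum game of fixed size (Theorem 13).

Sections 2–3 give background and related work. Section 4 builds the games, Sections 5–6 state the results, and Section 7 concludes. The longer proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Symmetric Zero-Sum Games

Our games have a common strategy set $S$ and a payoff matrix $A=-A^\top\in[-1,1]^{S\times S}$. For either player, strategy $s$ earns $(A\pi)_s$ against the mixture $\pi$. The players update simultaneously, start from the same strategy, and use the same arbitrary tie-breaking rule. Their runs therefore coincide, and we describe only one. We fix a learning rate $\eta>0$ and write $B=\eta A$.

### 2.2 ODO and VDO

We use Algorithms 2–4 of [19], written in terms of *scores*, the logarithms of the weights.

**Algorithm 1** ODO and VDO in score form

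1. Set $\Pi\leftarrow\{s^0\}$ and $z\leftarrow0\in\mathbb R^S$. Open a window.
2. Play $\pi(s)\propto e^{z(s)}$ on $\Pi$, and set $z\leftarrow z+B\pi$.
3. Find a best response $s^*\in S$ to the average play of the current window.
4. If $s^*\notin\Pi$, add it to $\Pi$ and open a new window. ODO also sets $z\leftarrow0$, whereas VDO keeps $z$.
5. Return to step 2.

The best response in step 3 is a strategy whose score has risen most during the window.

**Definition 1 (Final population).** The *final population* is the set of strategies that ever belong to $\Pi$. Its size is $k$.

### 2.3 Growth of the Total Weight

**Lemma 2 (One MWU step).** *Let $Q$ be skew-symmetric with entries bounded by $\epsilon\le1$. Let $\pi$ be a distribution and $V=\sum_s\pi_s(Q\pi)_s^2$. Then*
$$V/4\le\ln\sum_s\pi_se^{(Q\pi)_s}\le V\le2\epsilon^2\bigl(1-\max_s\pi_s\bigr).$$

*Proof.* Use $\pi^\top Q\pi=0$ and $1+x+x^2/3\le e^x\le1+x+x^2$ on $[-1,1]$. For the last inequality, the most likely strategy $s$ has $|(Q\pi)_s|\le\epsilon(1-\pi_s)$. □

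### 2.4 Counter Machines

A counter machine is a deterministic finite program that increments, decrements and zero-tests finitely many nonnegative counters. Its input $I$ is the initial value of one counter, and it halts by accepting or rejecting. We use two standard facts [10, 15].

- A halting Turing machine that uses space $s(m)\ge m$ on inputs of length $m$ is simulated by a counter machine in $2^{O(s(m))}$ steps, with the input encoded as an integer of $O(m)$ bits.
- Some fixed counter machine has an undecidable halting set.

## 3 RELATED WORK

*DO family.* The guarantees for ODO [8] and VDO [19, 20] are parameterised by $k$. The later paper [20] responds to the global average and bounds regret by the cost of insertions. We study the window-local algorithm of [19] and use neither paper's regret bound. Zhang and Sandholm [21] show that DO can need exponentially many iterations in succinctly described games.

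*Computation by learning dynamics.* Andrade, Frongillo and Piliouras show that replicator dynamics in general matrix games approximate arbitrary dynamics [1] and are Turing complete [2]. They also obtain bounded simulations by MWU, with a step size that depends on the length of the computation. Hirota [12] constructs general finite games with noncomputable MWU basin probabilities. These results allow payoffs that are not zero-sum. Under the zero-sum constraint, any influence of one strategy on another comes with an opposite reaction. To our knowledge, neither EXPSPACE-hardness for MWU nor undecidability for fictitious play was known in this class.

*Predicting algorithms.* Predicting the simplex method [9], the Lemke–Howson algorithm [11] and online gradient descent [6] is PSPACE-hard. Our question is of the same kind.

*Ideas we borrow.* The outward drift of MWU is due to Bailey and Piliouras [3], who also count corners to obtain square-root growth for gradient descent [4]. Zero-sum fictitious play is studied as a piecewise-linear Hamiltonian flow in [16]. We use uncomputation [5], reversible traversal of a configuration tree [13], the fact that the edge transpositions of a tree multiply to a cycle [7], and the exponential accuracy of the trapezoidal rule [18].

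## 4 COMPUTING WITH MULTIPLICATIVE WEIGHTS

This section expresses a computation through one elementary map, realises that map by MWU, and assembles the game.

### 4.1 Half-Shears

Equip $\mathbb R^{2d}$ with the skew form $\omega((a,a'),(q,q'))=a'\cdot q-a\cdot q'$, and write $y_+=\max(y,0)$.

**Definition 3 (Half-shear).** The *half-shear* $H_{\ell,a}$ is the map
$$H_{\ell,a}(\xi)=\xi+\bigl(\omega(\ell,\xi)-a\bigr)_+\,\ell .$$
Its *argument* at $\xi$ is $\omega(\ell,\xi)-a$. The map leaves its own argument unchanged.

**Proposition 4 (Half-shear programs).** *For every counter machine there are a constant $C$ and half-shears $H_i=H_{\ell_i,a_i}$, $1\le i\le M$, with $0\ne\ell_i\in\mathbb Z^{2d}$ and $a_i\in\frac18\mathbb Z$, as follows.*

*From an input $I$ and an integer $D\ge\max(I,2)$ one can compute in polynomial time a point $\xi_0\in\mathbb Z^{2d}$ with $\|\xi_0\|_\infty\le D$. Put $\xi_i=H_i(\xi_{i-1})$, indexing $H$ modulo $M$, and let $y_i$ be the argument at step $i$. If the machine halts after $\tau$ steps, there is a multiple $N$ of $M$ with $\tau\le N\le(\tau+D)^C$ such that the following hold for $i\le N$. If it does not halt, they hold for all $i$.*

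*(a) $|y_i|\ge1/8$.*

*(b) The product of the derivatives along any stretch of the orbit has norm at most $C$.*

*(c) $\|\xi_i\|\le C(D+i/D^{18})$.*

*(d) The argument of $H_1$ is always $-1$. The arguments of $H_{M-1}$ and $H_M$ are always $-1/2$, except that $y_{N-1}=1/2$ on rejection and $y_N=1/2$ on acceptance.*

The proof is in Appendix A. By (b), errors accumulate only additively. By (c), memory is consumed slowly.

### 4.2 The Clock and Its Gates

Choose rational points $v_1,\dots,v_M$ counterclockwise on the unit circle, so that $v_2,\dots,v_M,v_1$ are successive images under a rational rotation matrix with angle just below $2\pi/M$. Let $\omega_0(v,X)$ be the positive multiple of $\det(X,v)$ for which
$$\alpha_i:=\omega_0(v_{i+1},v_i)=4\qquad\text{for all }i\ne1.$$
Put $\Omega=\omega_0\oplus\omega$.

The *processor* $\mathcal P$ consists of *clock strategies* $c_i$ and *gates* $g_i$, with vectors and offsets
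$$u(c_i)=(v_i,0),\quad a(c_i)=0,\qquad u(g_i)=\Bigl(\tfrac{v_i+v_{i+1}}2,\ell_i\Bigr),\quad a(g_i)=a_i.$$
Its payoffs are $B(s,s')=h\,\Omega(u(s),u(s'))$ for a small $h>0$. We write $g_-=g_{M-1}$ and $g_+=g_M$. Scores on $\mathcal P$ will always have the form
$$z(s)=\text{const}+\Omega\bigl(u(s),(X,\Xi)\bigr)-U\,a(s).\tag{1}$$
Here $X\in\mathbb R^2$ is the position of the clock, and $\Xi/U$ is the state of the computation. Playing $s'$ with probability one adds $h\,u(s')$ to $(X,\Xi)$.

Suppose that only $c_i,c_{i+1},g_i$ are played. Put
$$x=\tfrac12\omega_0(v_{i+1}-v_i,X),\qquad m=\tfrac12\omega_0(v_{i+1}+v_i,X),\qquad y=\omega(\ell_i,\Xi)-Ua_i.$$
Up to the constant, the three scores are $m-x$, $m+x$ and $m+y$. The gate therefore has probability $f_y(x)=e^y/(e^y+2\cosh x)$. By skew-symmetry, one round gives
$$\Delta x=\frac{\alpha_ih}2,\qquad \Delta m=\frac{\alpha_ih}2\bigl(\pi(c_i)-\pi(c_{i+1})\bigr),\qquad \Delta\Xi=h\,\pi(g_i)\,\ell_i,\qquad\Delta y=0.\tag{2}$$
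When $\alpha_i=4$, the next lemma shows that a full sweep of $x$ applies $H_i$ to $\Xi/U$, with an error exponentially small in $|y|$ and $1/h$.

**Lemma 5 (Corner sum).** *For $0<v\le1$, $|y|\ge2$ and any $x_0$,*
$$\Bigl|v\sum_{j\in\mathbb Z}f_y(x_0+jv)-2y_+\Bigr|\le C|y|\bigl(e^{-|y|}+e^{-1/v}\bigr).$$

*Proof.* Let $I_y=\int f_y$. Since $\cos1>1/2$, the function $f_y$ is analytic on $|\operatorname{Im}x|\le1$ and satisfies $|f_y(x)|\le2f_y(\operatorname{Re}x)$ there. Shifting the contour bounds its Fourier transform at frequency $\zeta$ by $2I_ye^{-|\zeta|}$. By Poisson summation, $v\sum_jf_y(x_0+jv)$ differs from $I_y$ by $O(I_ye^{-2\pi/v})$.

If $y<0$, then $I_y=O(e^y)$. If $y>0$, write $e^y=2\cosh s$, so that $s=y+O(e^{-2y})$. Then
$$f_y(x)=\tfrac12\coth s\,\bigl(\tanh\tfrac{x+s}2-\tanh\tfrac{x-s}2\bigr),$$
and $I_y=2s\coth s=2y+O(ye^{-2y})$. □

Let $\rho_i$ be the ray through $v_i$, rotated clockwise by a right angle. The sector $\Sigma_i$ between $\rho_i$ and $\rho_{i+1}$ is $\{|x|\le\vartheta_im\}$ for a constant $\vartheta_i>0$. On $\Sigma_i$, the planar part of the score of every processor strategy other than $c_i,c_{i+1},g_i$ trails the maximum by at least a constant times $|X|$. This holds because the maximiser is the vertex nearest in angle to the rotated $X$.

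### 4.3 The Full Game

Let $K=2M+3$ and $n_0=2K+3$. Fix $n\ge n_0+2$ and a rational $\eta>0$. For a large integer $r$, set
$$\Lambda=4^r,\quad D=\Lambda,\quad\gamma=\Lambda^{-3},\quad b=\Lambda^{-7},\quad h=\Lambda^{-8},\qquad\sigma=\frac{\min(\eta,1)}{(50n)^n}.$$
Constants may depend on the machine, $n$ and $\eta$, but not on $r$ or $I$. Each payoff below determines its opposite by skew-symmetry, and unspecified payoffs are zero.

*The heater.* Three strategies $\mathcal H$ create the large initial scores that the processor needs. Among themselves they have payoffs $\beta R$, where $\beta>0$ is a small rational constant and
$$R=\begin{pmatrix}0&-1&2\\1&0&-1\\-2&1&0\end{pmatrix}.$$
Against each of them, $s\in\mathcal P$ earns $\gamma F(s)$, where
$$F(s)=1+\Omega\bigl(u(s),(X_*,\Lambda^{-2}\xi_0)\bigr)-\Lambda^{-2}a(s).$$
The fixed nonzero rational vector $X_*\in\rho_1$ is short enough that $F\in[\frac12,\frac32]$ for large $r$.

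*The ushers.* A set $\mathcal O$ of $K+2$ strategies makes the algorithm discover the $K$ strategies of $\mathcal W=\mathcal H\cup\mathcal P$, and then dies out. Put $\Pi_0=\mathcal O\cup\mathcal W$, and let $\mu_t$ be the total probability of $\mathcal O$ in round $t$. Call a function on $\mathcal W$ *admissible* if it equals $\text{const}+\Omega(u(s),Y)$ on $\mathcal P$ for some $Y$.

**Lemma 6 (Loading).** *For each of ODO and VDO there are rational usher payoffs, bounded by $\sigma/2$, such that the following hold in the game on $\Pi_0$ whenever the payoffs inside $\mathcal W$ are small enough.*

*(a) Started from the first usher, the algorithm discovers all of $\Pi_0$ within $3K$ rounds. Through the first round after loading, $\mu_t\ge1/3$.*

*(b) Each usher's column of $B$ is admissible.*

*(c) After loading, the log-odds of $\mathcal O$ fall by a positive constant per round. This remains true after adding a strategy whose row is close enough to that of a member of $\mathcal W$.*

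*(d) The spread over $\mathcal W$ (maximum minus minimum) of the score increments due to ushers, summed over all rounds, is at most $1/100$.*

The proof is in Appendix B. By (b) and the form of $F$, equation (1) holds exactly. For VDO this relies on newcomers receiving exactly their virtual weights.

*The hidden strategies.* Add a *blocker* $w_0$ and strategies $w_1,\dots,w_{n-n_0}$. For $s\in\Pi_0$, set
$$\begin{aligned}B(w_0,s)&=B(g_+,s)-\delta\,\mathbf 1[s\in\mathcal O]+b\,\mathbf 1[s=g_-],\\ B(w_1,s)&=B(g_+,s)-\delta\,\mathbf 1[s\in\mathcal O]+b\,\mathbf 1[s=g_+],\\ B(w_j,s)&=B(w_1,s)-\delta\,\mathbf 1[s\in\mathcal O]\qquad(j\ge2).\end{aligned}\tag{3}$$
For $j\ge1$, set $B(w_j,w_0)=-\sigma$ and $B(w_{j+1},w_j)=(50n)^j\sigma$. The rational constant $\delta\in(0,\sigma/8)$ is small enough that Lemma 6(c) applies to $w_0$, and that $\delta\sum_t\mu_t\le1$ in the game on $\Pi_0$.

For large $r$, all entries other than $\pm(50n)^j\sigma$ are bounded by $\sigma$. Thus $A=B/\eta$ is an $n\times n$ game with payoffs in $[-1,1]$, each of $O(r)$ bits.

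## 5 THEORETICAL RESULTS

We first follow the dynamics on $\Pi_0$, and then determine what the oracle discovers. Throughout, $r$ is large, $I\le2^r$, and the machine halts on $I$ after $\tau\le2^{2^r}$ steps. A quantity is *negligible* if it is at most $e^{-c\Lambda}$ for a constant $c>0$, and *moderate* if it is $e^{O(\sqrt\Lambda)}$. In particular $N$ is moderate, and a moderate multiple of a negligible quantity is negligible.

### 5.1 Simulation

The *reference run* is the run in the game restricted to $\Pi_0$. After loading, it is plain MWU.

**Lemma 7 (Launch).** *At some round $t_1=O(\Lambda^6)$ of the reference run,*
$$U=\Theta(\Lambda),\qquad X=U\Lambda^2X_*+O(1),\qquad\Xi=U\xi_0+O(1).$$
*The probability outside $\mathcal P$, summed over all rounds from $t_1$ on, is at most $e^{-c\Lambda^3}$.*

**Lemma 8 (Tracking).** *From $t_1$, the reference run makes $N$ consecutive passages of moderate total length. In passage $i$, only $c_i,c_{i+1},g_i$ can have non-negligible probability, and (2) holds up to negligible errors. Moreover $y=U(y_i+O(1/\Lambda))$, and $x$ sweeps from below $-2|y|$ to above $2|y|$.*

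These lemmas are proved in Appendices C and D. Each passage increases $\ln\sum_se^{z(s)}$ by at least a constant times $h^2$, which enlarges the clock. By Proposition 4(c), the data grow more slowly than the clock, so no gate fires at the wrong corner.

**Theorem 9 (The final population decides the computation).** *Run ODO or VDO on its game from Section 4.3, starting from the first usher. If the machine rejects, then $k=n_0$. If it accepts, then $k\ge n-1$. In both cases at least $\tau-2$ rounds separate the end of loading from the next discovery.*

The proof is in Appendix E. We lose control of the dynamics once the computation ends, so rejection must prevent all later discoveries by other means. The blocker does this. Once revealed, it is played whenever $g_+$ is, and it cancels the only advantage of $w_1$.

### 5.2 Consequences

**Corollary 10 (Hardness).** *There is an absolute constant $n_0$ such that, for ODO and for VDO, every rational $\eta>0$ and every $n\ge n_0+2$, it is EXPSPACE-hard to distinguish $k=n_0$ from $k\ge n-1$ in rational $n\times n$ symmetric zero-sum games. Hence there is no function $f$ for which a polynomial-space algorithm always outputs a number between $k$ and $f(k)$.*

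*Proof.* Take a counter machine for an EXPSPACE-complete language. By Section 2.4, $r$ can be chosen polynomial in the input length, so Theorem 9 gives a polynomial-time reduction. For the last claim, take $n>f(n_0)+1$ and apply the space hierarchy theorem. □

**Corollary 11 (Long silences).** *For either algorithm and every rational $\eta>0$, there are games of a fixed size with $L$-bit payoffs in which two consecutive discoveries are $2^{2^{\Omega(L)}}$ rounds apart.*

*Proof.* Take a machine that computes $2^I$ by repeated doubling and then accepts, with $I=2^{r-1}$. □

**Corollary 12 (Plain MWU).** *For every rational $\eta>0$, the following problem is EXPSPACE-hard in symmetric zero-sum games of a fixed size. Given two strategies, at least one of which MWU from the uniform distribution eventually plays with probability above $3/4$, decide which does so first.*

*Proof.* Use the game on $\Pi_0$ built for ODO, whose reference run is uniform just after loading. For large $r$, $F$ is maximised at $c_1$. By Lemma 6(d) and $ht_1=o(1)$, we have $z(g_\pm)\le z(c_1)+1$ until $t_1$, so both probabilities stay below $3/4$. By Lemma 8 and Proposition 4(d), $g_+$ then exceeds $3/4$ first on acceptance, and $g_-$ does so first on rejection. □

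## 6 THE FICTITIOUS PLAY LIMIT

The Flexible Double Oracle framework of [19] places VDO between ODO and fictitious play. In score form, fictitious play starts from a given pure strategy and afterwards plays a maximiser of $z$. Its averages approach equilibrium in every zero-sum game [17]. Its final population is the set of strategies it ever plays.

**Theorem 13 (Undecidability).** *There is a constant $n$ for which it is undecidable whether fictitious play in a given rational $n\times n$ symmetric zero-sum game ever plays a given strategy. This holds for every tie-breaking rule. The size of the final population is uncomputable.*

Here the corner sum is an exact count, so the simulation can continue forever (Appendix F).

## 7 CONCLUSION

Once a strategy is revealed, its virtual weight costs one matrix–vector product. Deciding whether it will ever be revealed is EXPSPACE-hard for VDO and ODO, and undecidable for fictitious play. A bound in terms of $k$ can be evaluated for the rounds already played, but the eventual value of $k$ cannot in general be estimated efficiently.

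These are worst-case results for exact arithmetic, a fixed learning rate and an unbounded horizon. They do not cover randomly perturbed payoffs, or runs stopped after about $\eta^{-2}$ rounds. We also prove no upper bound: whether $k$ is computable for VDO remains open.

## A PROOF OF PROPOSITION 4

**Step 1: Slowing the machine.** Add a time counter, incremented by every original instruction. Add 18 pairs of delay counters, each initialised to $(D,0)$.

Let $\mathrm{Wait}_0$ be an idle step. The routine $\mathrm{Wait}_j$ first moves all units of pair $j$ into its first counter. It then moves them one at a time into the second, running $\mathrm{Wait}_{j-1}$ after each. Run $\mathrm{Wait}_{18}$ after every original instruction. Each pair keeps its sum $D$, so at least $D^{18}$ steps separate consecutive original instructions.

Encode a configuration as a nonnegative integer vector $q$, listing the counters and an indicator for each control state. Each rule has the form "if $G(q)$, add $\Delta$". The guard $G$ is a conjunction of integer affine inequalities, including $q\ge0$ and the test of the control state. By inserting idle steps, we may assume that every rule changes the control state. Then $G(q)$ and $G(q-\Delta)$ never both hold.

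**Step 2: Touring the configuration tree.** Join each configuration to its successor, and let $\mathcal T$ be the undirected component of the initial configuration. Out-degrees are at most one. Hence $\mathcal T$ contains a halting configuration exactly when the machine halts, and in that case $\mathcal T$ is a tree directed towards it.

If the machine halts, the time counter is $\tau$ at the root and nonnegative everywhere. Every path to the root thus contains at most $\tau$ original instructions. All counters on $\mathcal T$ are therefore $O(\tau+D)$, and $|\mathcal T|\le(\tau+D)^{O(1)}$.

Each rule defines an involution that swaps the endpoints of each of its edges. A *pass* applies these involutions once each, in a fixed order. On a finite tree $\mathcal T$, a pass is a product of all the edge transpositions. Each factor merges two cycles, because the edges used before it form a forest whose components are the current cycles. A pass is therefore a single cycle, and repeated passes reach the root within $|\mathcal T|$ passes.

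After $j$ passes, the configuration is at distance $O(j)$ from the start, whether or not the machine halts. A simple path in $\mathcal T$ consists of at most two directed paths, so this one contains $O(1+j/D^{18})$ original instructions. Hence
$$\|q\|=O(D+j/D^{18}).\tag{4}$$

**Step 3: Threshold instructions.** We implement a pass by instructions
$$q_j\leftarrow q_j\pm\mathbf 1[L(q)\ge1],\tag{5}$$
where $L(q)=c\cdot q+c_*$ has integer coefficients and does not involve $q_j$. We use extra registers that start and end at zero.

To add or subtract a guard, record each of its inequalities in a register, apply (5) to a threshold on their sum, and erase the registers. With two flags $f,f'$, the involution of a rule is then
$$f\mathrel{+}=G(q);\quad f'\mathrel{+}=G(q-\Delta);\quad q\mathrel{+}=(f-f')\Delta;\quad f\mathrel{-}=G(q-\Delta);\quad f'\mathrel{-}=G(q).$$
Both flags return to zero, whether the configuration moves forwards, moves backwards or stays.

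**Step 4: Half-shears and their inverses.** Add an unused register $q_0=0$, and represent $q$ by $(q,0)\in\mathbb R^{2d}$. For instruction (5), put $\ell=(e_0+e_j,2c)$ and $\tilde\ell=(e_0,2c)$. Then $\omega(\ell,\tilde\ell)=0$, and both vectors pair with $(q,0)$ to give $2c\cdot q$. The map
$$S_\ell=H_{\ell,\,3/2-2c_*}^{-1}\,H_{\ell,\,1/2-2c_*}$$
adds $\bigl((2L-\frac12)_+-(2L-\frac32)_+\bigr)\ell=\mathbf 1[L\ge1]\,\ell$.

Thus $S_{\tilde\ell}^{-1}S_\ell$ or its inverse performs (5). It is a translation in a neighbourhood of each integer point $(q,0)$. Its four arguments lie in $\frac12+\mathbb Z$, and its intermediate points lie in $\frac12\mathbb Z^{2d}$.

**Step 5: Removing the inverses.** Let $H=H_{\ell,a}$ be a half-shear to be inverted, where $\ell$ now stands for either vector above. The vector $\ell'=(0,-e_0)$ satisfies $\omega(\ell,\ell')=1$. Put
$$p=\omega(\ell,\xi)-a,\qquad p'=\omega(\ell',\xi)-\tfrac18,$$
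$$P=H_{-\ell,-a}H_{\ell,a},\qquad Q=(H_{-\ell',-1/8}H_{\ell',1/8})^3.$$
The map $P$ adds $p\ell$, and so sends $(p,p')$ to $(p,p'-p)$. The map $Q$ adds $3p'\ell'$, and so sends $(p,p')$ to $(p+3p',p')$. On these coordinates $QP$ has determinant $1$ and trace $-1$, so it has order three. All motion is in the plane spanned by $\ell$ and $\ell'$, on which $(p,p')$ are coordinates. Hence $(QP)^3$ is the identity, and
$$H^{-1}=(QP)^2\,Q\,H_{-\ell,-a}.$$

Apply this word to a point $\xi$ arising in Step 4, and evaluate $p,p'$ at $H^{-1}(\xi)\in\frac12\mathbb Z^{2d}$. Up to sign, the arguments encountered are
$$p,\quad p'-p,\quad3p'-2p,\quad p-2p',\quad p-3p',\quad p'.$$
Since $p\in\frac12+\mathbb Z$ and $p'\in-\frac18+\frac12\mathbb Z$, each has absolute value at least $1/8$.

**Step 6: The word.** Begin with $H_1=H_{(0,e_0),1}$, and follow it by the word for one pass. End with $H_{M-1}=H_{(0,e_{\rm rej}),1/2}$ and $H_M=H_{(0,e_{\rm acc}),1/2}$, which read the indicators of the two halting states.

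Let $N/M$ be the first pass that ends at the root. Each pass crosses at most $M$ edges, so $N\ge\tau$. Step 2 gives the upper bound on $N$ and (d). Steps 4–5 give (a), and (4) gives (c).

For (b), the derivative of every complete instruction (5) is the identity, as is that of a half-shear with negative argument. Any stretch of the orbit consists of such blocks and boundedly many other factors. □

## B PROOF OF LEMMA 6

**Step 1: Exposing each strategy.** List $\mathcal W$ as $s_1,\dots,s_K$. Each $s_j$ is the unique maximiser of some admissible function $G_j$. Values on $\mathcal H$ are unrestricted, so only the comparison within $\mathcal P$ needs checking. For $c_i$, take $Y=(X,0)$ with $0\neq X\in\rho_i$. For $g_i$, take $X$ on the bisector of $\Sigma_i$, where exactly $c_i,c_{i+1},g_i$ tie, and add a small data component $\Xi$ with $\omega(\ell_i,\Xi)>0$.

**Step 2: A preliminary game.** Call the ushers $o_1,\dots,o_{K+2}$. Let $B=\theta B_0$, where for $j\le K$ and $s\in\mathcal W$,
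$$B_0(o_{j+1},o_j)=j\varepsilon,\qquad B_0(o_j,o_{K+2})=j,\qquad B_0(o_{K+2},o_{K+1})=2K^2,$$
$$B_0(s,o_j)=B_0(s,o_{K+1})=\varepsilon/2,\qquad B_0(s,o_{K+2})=3K^2.$$
Let $\varepsilon>0$ be small. Comparing row sums shows that $o_{j+1}$ is the unique best response to the uniform distribution on $o_1,\dots,o_j$, for each $j\le K+1$. Against the uniform distribution on any population containing $\mathcal O$, all of $\mathcal W$ does strictly better than all of $\mathcal O$.

For small $\theta$, play is nearly uniform during the first $3K+1$ rounds. These comparisons then hold in the run, and $\mu_t\ge1/3$.

**Step 3: Independent queries.** Impose the following schedule. The ushers enter one per round, and $s_1$ enters one round later. Each later $s_j$ enters after a window of one round for VDO, or two rounds for ODO. Let $V_j\in\mathbb R^K$ be the total play on $o_1,\dots,o_K$ in the window that ends with the entry of $s_j$. Under this schedule, $\det(V_1,\dots,V_K)$ is a real-analytic function of $(\varepsilon,\theta)\in\mathbb R^2$.

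At $(\varepsilon,\theta)=(0,1)$, the score of $o_i$ is $i$ times the accumulated probability of $o_{K+2}$.

- For VDO, $V_j$ is a positive multiple of $(e^{i\zeta_j})_{i\le K}$, with $0=\zeta_1<\dots<\zeta_K$.
- For ODO, $V_1$ is a positive multiple of $\mathbf 1$. For $j\ge2$, $V_j$ is a positive combination of $\mathbf 1$ and $(e^{i\zeta_j})_{i\le K}$, with $\zeta_j=1/(K+1+j)$.

In both cases the determinant is nonzero by Vandermonde's formula. It remains nonzero at $(\varepsilon,1)$ for a small rational $\varepsilon>0$, which we fix. By analyticity it is then nonzero for all sufficiently small $\theta>0$. Fix such a rational $\theta$, small enough for Step 2 and for
$$4K^2\theta\le\sigma/2,\qquad(4K^2\theta)^2\le\theta\varepsilon/8.$$

**Step 4: Enforcing the schedule.** Solve $\sum_iV_j(i)\Gamma_i=G_j$ for admissible functions $\Gamma_1,\dots,\Gamma_K$. Replace them by nearby rational admissible functions, preserving the unique maximisers. Add $\varepsilon'\Gamma_i(s)$ to $B(s,o_i)$.

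For small rational $\varepsilon'>0$, continuity makes $s_j$ the unique best response at its scheduled query. At each intermediate ODO query, play on the ushers is proportional to $V_1$, so the answer is the old strategy $s_1$. These finitely many strict inequalities survive sufficiently small payoffs inside $\mathcal W$. This proves (a) and (b).

**Step 5: Decay.** Every non-usher beats every usher by at least $\theta\varepsilon/4$, and all payoffs are bounded by $4K^2\theta$. Payoffs within a group average to zero by skew-symmetry.

In one round, the logarithm of the ushers' total weight therefore changes by at most $-(1-\mu_t)\theta\varepsilon/4+(4K^2\theta)^2$. By Jensen's inequality, the logarithm of the remaining weight rises by at least $\mu_t\theta\varepsilon/4$. The log-odds fall by at least $\theta\varepsilon/8$, and the same argument applies with the extra strategy in (c).

The resulting bound on $\sum_t\mu_t$ does not depend on $\varepsilon'$, so a small enough $\varepsilon'$ gives (d). □

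## C PROOF OF LEMMA 7

Count rounds from the end of loading. Let $\nu_t$ be the probability of $\mathcal H$, and let $\hat\pi^t$ be the conditional distribution on it. The vector $\pi^*=(\frac14,\frac12,\frac14)$ satisfies $R\pi^*=0$. Put
$$E_t=\mathrm{KL}(\pi^*\Vert\hat\pi^t),\qquad J_t=\ln\sum_s\hat\pi^t_s\exp\bigl(\beta\nu_t(R\hat\pi^t)_s\bigr)\ge0.$$
The processor affects the three heater scores equally. By Lemma 6(d), $E_t$ is within $1/100$ of $E_0+\sum_{t'<t}J_{t'}$. The divergence of $\pi^*$ from the uniform distribution exceeds $0.058$. For small $\beta$, it follows that $E_t\ge0.03$ for all $t$. Also $-\ln\min_s\hat\pi^t_s$ lies between $E_t$ and $4(E_t+\ln3)$.

**Step 1: $E_t=O(\sqrt{t+1})$.** Suppose that $E_t$ is large. During the next $\lfloor cE_t\rfloor$ rounds, the least likely heater strategy keeps conditional probability at most $e^{-E_t/2}$.

One of the other two strategies beats the other. Their log-ratio $\chi$ rises by at least $\beta\nu/2$ per round, apart from usher terms of bounded total size. Hence $\sum\nu e^{-|\chi|}=O(1)$ over the block. Lemma 2 gives $J=O(\nu e^{-|\chi|}+e^{-E_t/2})$, so $E$ rises by $O(1)$ over the block. Thus $E^2$ rises by at most a constant times the length of the block, which proves the claim.

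**Step 2: $E_t\ge c\sqrt t$ as long as $\nu$ has stayed above a constant.** While one heater strategy has conditional probability at least $0.9$, the strategy that beats it gains on it by at least $\beta\nu/2$ per round, apart from the usher terms. The gap between them is $O(1+E_t)$. Within $O(1+E_t)$ rounds there is therefore a round with $\max_s\hat\pi_s<0.9$.

The function $\sum_s\hat\pi_s(R\hat\pi)_s^2$ vanishes only at the vertices and at $\pi^*$. Since $E\ge0.03$, compactness and Lemma 2 give $J\ge c$ in that round. So $\sum J$ gains a constant every $O(1+E)$ rounds, which proves the claim.

**Step 3: The handover.** In one round, the logarithm of the total weight of $\mathcal H$ changes by
$$J_t-\gamma\sum_{s\in\mathcal P}\pi^t(s)F(s)+O(\mu_t).$$
That of $\mathcal P$ changes by at least $\gamma\nu_t/2$, by Jensen's inequality, and by at most $2\gamma+O(\mu_t)$. Summing gives
$$E_t-4\gamma t-C\le\ln\frac{\nu_t}{\pi^t(\mathcal P)}\le E_t-\frac{\gamma t}2+C.\tag{6}$$

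While the middle term is at least $-C$, $\nu_t$ is bounded below. Step 2 and induction keep it at least $-C$ for $t\le c'\gamma^{-2}$. By Step 1 and (6), $\nu_t\le e^{-\gamma t/4}$ for all $t\ge t_1:=\lceil C'\gamma^{-2}\rceil$. Together with Lemma 6(c), this gives the bound on later play outside $\mathcal P$.

It also gives $\kappa:=\gamma\sum_{t<t_1}\nu_t=\Theta(\Lambda^3)$, where for VDO the sum includes the loading rounds. In (1), the heater contributes $U=\kappa\Lambda^{-2}$, $X=\kappa X_*$ and $\Xi=U\xi_0$. The ushers contribute $O(1)$ to $(X,\Xi)$, and the processor contributes $O(ht_1)=o(1)$. □

## D PROOF OF LEMMA 8

After $t_1$, $U$ changes negligibly. Define
$$\Psi=\ln\sum_{s\in\mathcal P}\exp\bigl(\Omega(u(s),(X,\Xi))-Ua(s)\bigr).$$
Passage $i$ ends at the first round with $x\ge\vartheta_im$. We show by induction that, at the start of passage $i$,
$$\operatorname{dist}(X,\rho_i)=O(1),\qquad\|\Xi/U-\xi_{i-1}\|=O(1/\Lambda),\qquad c(\Lambda^3+ih^2)\le\Psi\le C(\Lambda^3+i).\tag{7}$$
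Lemma 7 gives the case $i=1$. Let $\Psi_i$ be the value of $\Psi$ at the start of passage $i$. Since $h^2=\Lambda^{-16}$, (7) and Proposition 4(c) give
$$\|\Xi\|+U=O(\Lambda^2+i\Lambda^{-17})=O(\Psi_i/\Lambda).\tag{8}$$
Hence $|X|=\Theta(\Psi_i)$. By Proposition 4(a), $U/16\le|y|=O(\Psi_i/\Lambda)$.

**Step 1: Only three strategies matter.** We claim that all other strategies have total probability at most $e^{-\Lambda}$ in each round of the passage. Assume this for the preceding rounds of the passage. Then (2) holds in those rounds with negligible errors, which remain negligible when summed over the moderate number $O(\Psi_i/h)$ of rounds.

Initially $m=m_0=\Theta(\Psi_i)$ and $x=-\vartheta_im_0+O(1)$. By (2), $x$ rises at a constant rate. The coordinate $m$ rises while $x<0$ and falls while $x>0$, never faster than $x$ moves. Until the passage ends, therefore,
$$\frac{m_0}{1+\vartheta_i}-O(1)\le m\le(1+\vartheta_i)m_0+O(1),$$
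and $X$ stays within $O(1)$ of $\Sigma_i$. The passage lasts $O(\Psi_i/h)$ rounds and ends within $O(h)$ of $\rho_{i+1}$. By Lemma 5, $\Xi$ moves by $O(|y|)$, so (8) persists during the passage.

Every other processor strategy thus trails the leader by at least $c\Psi_i-O(\Psi_i/\Lambda)\ge c'\Lambda^3$. With Lemma 7, this proves the claim for the current round.

**Step 2: The data.** At both ends of the passage, $|x|\ge c\Psi_i$, which is much larger than $|y|$. The terms of the corner sum outside the passage are therefore negligible. The function $f_y(x)$ is 1-Lipschitz in each variable, and $|y|\ge c\Lambda$ is moderate.

By Lemma 5 with $v=\alpha_ih/2$, the passage adds $(4/\alpha_i)y_+\ell_i$ to $\Xi$, up to a negligible error. Here $\alpha_i=4$ except at $H_1$, where $y<0$. So the passage applies $H_i$ to $\Xi/U$, up to a negligible error.

By Proposition 4(a), the actual and ideal states have so far used the same linear piece of every half-shear. By Proposition 4(b), their distance is at most $C$ times the sum of the initial error and the errors of all passages. This is $O(1/\Lambda)$, with a constant independent of $i$.

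**Step 3: The clock.** Up to negligible errors, Lemma 2 describes each increment of $\Psi$. Among the three active strategies,
$$1-\max_s\pi(s)=O\bigl(e^{-|x-y_+|}+e^{-|x+y_+|}\bigr).$$
This sums to $O(1/h)$ over the passage, so $\Psi$ rises by $O(h)$.

In the round where $x$ is closest to $-y_+$, both $\pi(c_i)$ and $\pi(c_{i+1})+\pi(g_i)$ are at least $1/4$. The payoff of $c_i$ in that round is, up to a negligible error,
$$-\alpha_ih\bigl(\pi(c_{i+1})+\pi(g_i)/2\bigr)\le-ch.$$
By Lemma 2, $\Psi$ rises by at least $c'h^2$ over the passage. Both constants depend only on the processor, so (7) holds for $i+1$. □

## E PROOF OF THEOREM 9

**Step 1: No early discovery.** Every window up to and including the one opened at the end of loading starts with $\mu_t\ge1/3$. By (3), $w_0$ does strictly worse than $g_+$ in such a window as long as $b\sum_t\pi^t(g_-)<\delta/3$. The same holds for $w_1$ as long as $b\sum_t\pi^t(g_+)<\delta/3$. Each $w_j$ with $j\ge2$ does strictly worse than $w_1$.

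We have $bt_1=o(1)$. By Lemma 8 and Proposition 4(d), the further play of $g_\pm$ through passage $N-2$ is negligible. The actual run therefore equals the reference run for at least $N-2\ge\tau-2$ rounds after loading. Until the next discovery, the same reasoning excludes $w_0$ through passage $N$ on acceptance, and $w_1$ on rejection.

**Step 2: One discovery occurs.** Suppose that nothing is discovered through passage $N$. Consider the round of that passage in which $|x|$ is smallest. There $g_+$ is within $O(U)$ of the highest score in $\Pi_0$.

The gate with positive argument has by then been played with probability at least $1/4$ for at least $cU/h$ rounds. This gate is $g_+$ on acceptance and $g_-$ on rejection. Accordingly, $w_1$ or $w_0$ leads $g_+$ by at least $c'bU/h-1=c'\Lambda U-1$.

All scores were at most $1/2$ in absolute value when the window opened. So no member of $\Pi_0$ is a best response, a contradiction. The next discovery is thus $w_1$ on acceptance and $w_0$ on rejection.

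**Step 3: Rejection is permanent.** While the population is $\Pi_0\cup\{w_0\}$, the score difference $z(w_0)-z(g_+)$ changes by $b\pi(g_-)-\delta\mu_t$ per round. By Lemma 6(c) it is bounded below by a constant, under either reinitialisation rule. Hence $\pi(w_0)\ge c\,\pi(g_+)$ in every round.

Since $B(g_+,w_0)=0$, for every $j\ge1$ we obtain
$$(B\pi)_{w_j}-(B\pi)_{g_+}\le b\,\pi(g_+)-\sigma\,\pi(w_0)<0$$
once $r$ is large. No such $w_j$ is ever a best response, and $k=|\Pi_0|+1=n_0$.

**Step 4: Acceptance starts a cascade.** Under VDO, when $w_1$ is discovered its score is within $1$ of the maximum. Since $\delta\sum_t\mu_t\le1$, every $w_j$ with $j\ge1$ is within $2$ of the maximum. Each score moves by at most $1/50$ in the next $n$ rounds. In those rounds, each discovered $w_j$ therefore has probability at least $e^{-3}/n>1/(21n)$. Under ODO, the same bound follows from the uniform reset.

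Suppose that $w_j$ has just been added. In the next round, $w_{j+1}$ earns at least
$$\frac{(50n)^j\sigma}{21n}-\sigma>(50n)^{j-1}\sigma,$$
while every other strategy earns at most $(50n)^{j-1}\sigma$. So $w_{j+1}$ is added at once. By induction all of $w_1,\dots,w_{n-n_0}$ are discovered, and $k\ge n-1$. □

## F PROOF OF THEOREM 13

Take a counter machine with an undecidable halting set that accepts whenever it halts. Build $\mathcal P$ with $h=1$, and let $D$ exceed both the input and a large constant.

**Step 1: Initial scores.** Write $x_i(X)=\frac12\omega_0(v_{i+1}-v_i,X)$. Let $Q$ be a common denominator of the values of all $x_i$ on the planar parts of all $u(s)$. Fix a rational $X'$ with $x_i(X')\notin Q^{-1}\mathbb Z$ for every $i$. Fix also a nonzero rational $X''\in\rho_1$ with every $x_i(X'')$ an integer.

Add one strategy $o$. Against it, $s\in\mathcal P$ earns the right side of (1) with
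$$X=X'+D^2X'',\qquad\Xi=8\xi_0,\qquad U=8,$$
and with a constant that makes all these payoffs positive. Fictitious play is unaffected by rescaling the matrix into $[-1,1]$.

Start from $o$. The maximum score never decreases, because playing a strategy leaves its own score unchanged. So $o$ is never played again. From then on, each $x_i(X)$ stays at least a constant distance from the integers.

**Step 2: Exact passages.** Let $\Psi$ be the maximum of (1) without its constant, and define passages as in Appendix D. We show by induction that, at the start of passage $i$,
$$\operatorname{dist}(X,\rho_i)=O(1),\qquad\Xi=8\xi_{i-1},\qquad\Psi\ge c(D^2+i).$$
Proposition 4(c) gives $\|\Xi\|+U=O(\Psi/D)$. While only $c_i,c_{i+1},g_i$ are played, (2) holds exactly. The strategy $c_i$ is played only when $x<0$, the strategy $c_{i+1}$ only when $x>0$, and $g_i$ exactly when $|x|<y$.

As in Step 1 of Appendix D, $X$ therefore stays within $O(1)$ of $\Sigma_i$ with $|X|=\Theta(\Psi)$, and $\Xi$ moves by $O(|y|)$. For large $D$, every other strategy trails strictly throughout the passage.

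The orbit $\xi_i$ lies in $\frac18\mathbb Z^{2d}$, so $y=8y_i$ is an integer. The scores $m-x$, $m+x$ and $m+y$ thus differ pairwise by at least a constant, and there are no ties. If $y>0$, then $\alpha_i=4$ and $x$ advances in steps of $2$, so the gate is played exactly $y$ times. If $y<0$, it is not played. In both cases the passage ends with $\Xi=8\xi_i$.

The leader changes at least once per passage, and each change raises $\Psi$ by at least a constant. This closes the induction.

**Step 3: Conclusion.** By Proposition 4(d), $g_+$ is played if and only if the machine halts. If the final population size $k$ were computable, we could decide halting by simulating until either $g_+$ is played or $k$ other strategies have appeared. □
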